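# Range Bounding Black-Box Tanh Networks of Bounded Depth and Spectral Norm from a Dimension-Free Number of High-Precision Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Range bounds for a neural network are normally computed from its weights. We ask how many stimulus-response pairs are needed when the weights are hidden. We consider networks of fixed depth with bounded spectral norms and tanh, logistic, SiLU or GELU activations, on a box, zonotope or ball of bounded Euclidean radius. Widths and biases are arbitrary. A randomized, non-adaptive test encloses the output range with overestimation $\varepsilon$ from $\varepsilon^{-4-o(1)}$ responses, independently of the width and of the input dimension $d$. A Taylor model with uniform error $\varepsilon$ is extracted from $d\,\varepsilon^{-2-o(1)}$ responses. Both procedures need $O(\log(1/\varepsilon)\log(d/\varepsilon))$ accurate bits per response. For tanh at this precision, both exponents are optimal in the worst case, even among adaptive procedures. We also show that the precision must grow with $d$, and that one ReLU neuron already requires exponentially many queries. The results count queries rather than running time, and our constants grow rapidly with the depth and the norm bound.

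**Index Terms**—Neural networks, range bounding, equivalence, Taylor models, query complexity, analytic continuation.

## I. Introduction

Polynomial expansions put a neural network into a form on which verification tools can act. Sanchirico, Jiao and Nataraj [1] use their AMITE expansion in two ways. They test a shallow black-box network for equivalence with a reference, and they bound the range of a deep network whose weights are known. They close by proposing a combination: extract a Taylor model of a *deep black-box* network from noisy responses, and use it to bound the range. This paper determines the number of responses needed, for networks of fixed depth and bounded spectral norms.

Existing black-box results mostly concern recovery of the whole network. Uniform recovery can require exponentially many samples for ReLU [2], and also for tanh at fixed precision [3]. On the positive side, $2P+1$ generic samples determine a tanh network with $P$ parameters, stably on compact sets of regular parameters [4], and there are constructive methods under structural assumptions [5]. These counts grow with the size of the network. Dimension-free estimates of the maximum are known for quadratic forms on a ball [6]. Table I compares these results.

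**Table I. Comparison of black-box guarantees**

| Source | Class | Task | Queries |
|---|---|---|---|
| [2] | ReLU | uniform recovery | exponential lower bounds |
| [3] | tanh, fixed precision | uniform recovery | exponential lower bounds |
| [4] | tanh, $P$ parameters | identification | $2P+1$ |
| [6] | quadratic forms, Frobenius norm 1 | eigenvalues | $\varepsilon^{-4}$ |
| Here | tanh, fixed depth and norms, high precision | range | $\varepsilon^{-4\pm o(1)}$ |
| Here | same | Taylor model | $d\,\varepsilon^{-2\pm o(1)}$ |

The range therefore turns out to be much cheaper than the model. It can be found from far fewer responses than there are inputs, although so few responses cannot even locate an approximate maximizer.

The contributions are as follows, under the assumptions of Section II.

- **Nearly lossless continuation:** If two networks have Taylor coefficients within $\delta$ of each other along a line, their values at distance one differ by at most $C_\eta\delta^{1-\eta}$, for every $\eta>0$ and all widths (Proposition 1).
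- **Dimension-free range bounding and equivalence testing:** The range of a network, or its worst-case deviation from a reference of the same depth, is found from $\varepsilon^{-4-o(1)}$ high-precision responses (Theorem 1).
- **Taylor model extraction:** A uniform polynomial model costs $d\,\varepsilon^{-2-o(1)}$ such responses (Theorem 2).
- **Lower bounds:** For tanh, neither exponent can be improved at this precision (Theorem 3). Constant noise and ReLU activations each rule out a dimension-free count (Theorem 4).

**Organization of the paper:** Section II states the problem and Section III develops the expansion. Sections IV and V apply it to range bounding and model extraction. Section VI proves the lower bounds, Section VII reviews related work, and Section VIII concludes. Two finite-difference computations are in Appendix A.

## II. Definitions and Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. For a tensor $T$ of order $k$, $T(x^k)$ means $T(x,\dots,x)$.

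**Activations.** We call $\varphi$ *admissible* if it is meromorphic in $\mathbb C$, real and finite on $\mathbb R$, and satisfies the following for all $R,\gamma>0$. The strip $|\operatorname{Im}z|\le R$ contains finitely many poles, and $\varphi'$ is bounded on the part of this strip at distance at least $\gamma$ from the poles. Examples are tanh, the logistic function, SiLU and GELU.

Two consequences are used. First, there are $s_0\in(0,1]$ and $H_0\ge1$ such that the strip $|\operatorname{Im}z|\le s_0$ has no poles and $|\varphi'|\le H_0$ on it. Second,

$$|\varphi(z)-\varphi(b)|\le H(R,\gamma)\,|z-b| \tag{1}$$

whenever $b$ is real, $|\operatorname{Im}z|\le R$, and $z$ is at distance at least $\gamma$ from the poles. To see this, integrate $\varphi'$ along the segment, detouring around poles on circles of a fixed small radius.

**Networks.** Fix an admissible $\varphi$ and bounds $L,B\ge1$. A *network* is a scalar function $f=z^{L'+1}$ on $\mathbb R^d$, with $1\le L'\le L$, given by

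$$z^1=W^1x+b^1,\qquad z^{l+1}=W^{l+1}\varphi(z^l)+b^{l+1},\qquad \|W^l\|\le B .$$

Widths and biases are unrestricted. Constants $C,c>0$ depend only on $\varphi,L,B$ and, where present, $\eta$.

**Domains.** A *domain* $\mathcal Z$ is a known zonotope $\{\sum_jy_jv_j:|y_j|\le1\}$ in the Euclidean unit ball, or a Hausdorff limit of such zonotopes. This includes the ball itself and all centered boxes in it. Another center or radius is handled by changing $b^1$ and rescaling $W^1$, so the radius enters through $B$.

**Queries.** A procedure chooses stimuli $x$ in the unit ball and receives $f(x)$ plus an error. Responses are *$\tau$-accurate* if the errors are arbitrary but at most $\tau$ in size. They are *$\sigma$-noisy* if the errors are independent $N(0,\sigma^2)$.

An *$\varepsilon$-enclosure* is an interval that contains $f(\mathcal Z)$ and exceeds it by at most $\varepsilon$ at each end. An *$\varepsilon$-Taylor model* is a polynomial $P$ with $|f-P|\le\varepsilon$ on the unit ball. A procedure must succeed with probability at least $2/3$ for every network. For enclosures, repeating the procedure and taking medians of the endpoints reduces the failure probability exponentially.

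**Two standard inequalities** [9], [10]. Let $g_i$ be independent copies of a bounded random vector $g$, let $s_i$ be independent uniform signs, and put $\xi=\frac1n\sum_{i\le n}s_ig_i$. For a bounded set $U$, symmetrization and contraction give

$$\mathbb E\sup_{u\in U}\Big(\frac1n\sum_{i\le n}|\langle u,g_i\rangle|-\mathbb E|\langle u,g\rangle|\Big)\le2\,\mathbb E\sup_{u\in U}\langle u,\xi\rangle. \tag{2}$$

Next, let a class of $\pm1$-valued functions $\chi$ have at most $e^K$ restrictions to any $N$ points, with $K\ge1$. For independent copies $X_s$ of $X$ and any square-integrable $F(X)$, symmetrization and the sub-Gaussian maximal inequality give

$$\mathbb E\sup_\chi\Big|\frac1N\sum_{s\le N}F(X_s)\chi(X_s)-\mathbb EF(X)\chi(X)\Big|\le4\sqrt{K\,\mathbb EF(X)^2/N}. \tag{3}$$

## III. Sampled Expansion Development

We first show that the Taylor coefficients of $t\mapsto f(tx)$ determine $f(x)$ stably. We then show that the set of these coefficient sequences, as $x$ ranges over $\mathcal Z$, can be approximated from a small random sample.

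### A. Full Network Expansion

Put $\Lambda=(2BH_0)^{L+1}$, $r=s_0/\Lambda$ and $\rho=r/8$. Every network is $\Lambda$-Lipschitz. Let $T_k=D^kf(0)/k!$.

**Lemma 1.** *We have $\sum_{k\ge1}\|T_k\|_Fr^k\le\frac12$. For real $|x|\le1$ and complex $|t|\le r$, no neuron meets a pole at the input $tx$, and $f(tx)-f(0)=\sum_kT_k(x^k)t^k$.*

*Proof.* We construct expansions $z^l(x)-z^l(0)=\sum_{k\ge1}Z_k^lx^{\otimes k}$ with linear maps $Z_k^l$, and put $a_l=\sum_k\|Z_k^l\|r^k$. Initially $a_1\le Br$.

The coordinatewise product of $j$ vectors is the diagonal of their tensor product, and extracting the diagonal is a map of norm one. Cauchy's estimate for $\varphi'$ gives $|\varphi^{(j)}(b)|/j!\le H_0s_0^{1-j}$ for real $b$. If $a_l\le s_0/2$, we may therefore substitute one series into the other, obtaining

$$a_{l+1}\le BH_0\sum_{j\ge1}s_0^{1-j}a_l^j\le2BH_0a_l .$$

By induction $a_l\le s_0/2$ in every layer. The last layer is scalar, so the operator norms there are Frobenius norms of tensors. Symmetrization does not increase them. ∎

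A *profile* is a function $h(t)=f(tx)-f(0)$, for any network in any dimension and any $|x|\le1$. It is itself a network with one input. Write $c(h)=(c_k)_{k\ge1}$ for its Taylor coefficients $c_k=T_k(x^k)$. When $f$ is fixed we write $c(x)$. Sequences are measured in the norm

$$\|c\|_\rho=\sum_{k\ge1}|c_k|\rho^k .$$

The Taylor series need not converge at $t=1$. As in the AMITE expansion of tanh, this can be repaired by damping the coefficients. Let

$$\psi(u)=\frac{4r}{\pi}\operatorname{artanh}u,\qquad\theta=\tanh\frac{\pi}{4r},\qquad\omega_k(M)=\sum_{n\le M}\theta^n[u^n]\psi(u)^k,$$

where $[u^n]$ extracts a coefficient. Since $\psi$ has nonnegative coefficients and $\psi(\theta)=1$, the weights lie in $[0,1]$.

**Lemma 2.** *For $|x|\le1$,* 
$$\Big|f(x)-f(0)-\sum_{k\le M}\omega_k(M)T_k(x^k)\Big|\le C\theta^{M/2}.$$

*Proof.* Apply Lemma 1 with the origin moved to $(\operatorname{Re}t)x$. The profile is holomorphic in $|\operatorname{Im}t|<r$, with $|h(t)|\le\frac12+\Lambda|t|$. The map $\psi$ sends the unit disc onto this strip, so $|h\circ\psi|\le C$ on $|u|=\sqrt\theta$. The weighted sum is the Taylor polynomial of $h\circ\psi$ of degree $M$, evaluated at $\theta$. Cauchy's estimates bound the remainder. ∎

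### B. Extending the Domain of Validity Stably

Lemma 2 amplifies errors in the coefficients by a power of $1/\varepsilon$ that depends on $L$ and $B$. For general analytic functions in a strip such a loss is unavoidable [8]. Networks behave much better.

**Proposition 1.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that all profiles $h,\tilde h$ satisfy*

$$|h(1)-\tilde h(1)|\le C_\eta\|c(h)-c(\tilde h)\|_\rho^{1-\eta}.$$

*Proof.* Start a planar Brownian motion at $t=1$. We show that it probably reaches the circle $|t|=\rho$ before any neuron comes close to a pole. Put $\eta'=\eta/(2L+2)$, and let $z^l(t)$ be the layers of $h$.

We construct bounded open sets $\Omega_1\supset\Omega_2\supset\cdots$ containing $1$, and constants $R_l$ independent of $h$, such that:

1. $z^l$ is holomorphic near $\overline{\Omega_l}$, and $|z^l(t)-z^l(1)|\le R_l$ on $\overline{\Omega_l}$.
2. The motion leaves $\Omega_l$ through $|t|=\rho$ with probability at least $1-l\eta'$.

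Take $\Omega_1=\{\rho<|t|<R_0\}$. The outer circle is reached first with probability $\log(1/\rho)/\log(R_0/\rho)$, which is at most $\eta'$ for large $R_0$. Put $R_1=B(R_0+1)$.

Given $\Omega_l$, let $\mathcal P$ be the finite set of poles of $\varphi$ with $|\operatorname{Im}p|\le R_l+1$. For $0<\gamma<s_0/e$, define

$$\Omega_{l+1}=\{t\in\Omega_l:|z_j^l(t)-p|>\gamma\text{ for all neurons }j\text{ and all }p\in\mathcal P\}.$$

This set contains $1$ because $z^l(1)$ is real. Let $\zeta$ be the exit point from it, and put

$$w_{jp}(t)=\frac{z_j^l(t)-z_j^l(1)}{p-z_j^l(1)},\qquad\Psi(w)=\frac{|1-w|^2-1}{2}-\log|1-w|\ \ge0 .$$

The functions $\operatorname{Re}w_{jp}$ and $\log|1-w_{jp}|$ are harmonic near $\overline{\Omega_{l+1}}$ and vanish at $1$. They thus have mean zero at $\zeta$. Since $\Psi(w)=\frac12|w|^2-\operatorname{Re}w-\log|1-w|$,

$$\sum_{j,p}\mathbb E\,\Psi(w_{jp}(\zeta))=\frac12\,\mathbb E\sum_{j,p}|w_{jp}(\zeta)|^2\le\frac{|\mathcal P|R_l^2}{2s_0^2}. \tag{4}$$

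The right side does not involve the width.

If $\zeta\in\Omega_l$, then $|1-w_{jp}(\zeta)|\le\gamma/s_0$ for some $j,p$, so that $\Psi(w_{jp}(\zeta))\ge\log(s_0/\gamma)-\frac12$. By (4), we can choose $\gamma$ independently of $h$ so that this event has probability at most $\eta'$. Otherwise $\zeta$ is also the exit point from $\Omega_l$. This proves property 2. Property 1 follows from (1), with $R_{l+1}=BH(R_l,\gamma)R_l$.

Now intersect the final sets for $h$ and $\tilde h$. On the closure of the intersection, $|h-\tilde h|\le R$ for a constant $R\ge1$. With probability at least $1-\eta$ the motion exits through $|t|=\rho$. There Lemma 1 gives $|h-\tilde h|\le\delta$, where $\delta=\|c(h)-c(\tilde h)\|_\rho\le1$. Since $\log|h-\tilde h|$ is subharmonic, $|h(1)-\tilde h(1)|\le\delta^{1-\eta}R^\eta$. ∎

Measured coefficients need not belong to any profile. We decode them with the McShane extension

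$$\Phi(q)=\inf_h\big(h(1)+C_\eta\|q-c(h)\|_\rho^{1-\eta}\big),$$

where the infimum runs over all profiles. The function $\Phi$ depends only on $\varphi,L,B,\eta$. By Proposition 1 and the subadditivity of $s\mapsto s^{1-\eta}$, every network and every $|x|\le1$ satisfy

$$|f(0)+\Phi(q)-f(x)|\le C_\eta\|q-c(x)\|_\rho^{1-\eta}. \tag{5}$$

### C. Measuring the Coefficients

From now on, $\delta\in(0,\frac12]$ is a working accuracy and $M=\lceil\log_2(1/\delta)\rceil$. By Lemma 1, the orders above $M$ contribute at most $\sum_{k>M}8^{-k}\le\delta$ to $\|c(x)\|_\rho$. The lower orders are measured by finite differences, as derived in Appendix A.

**Lemma 3.** *Let $k\le M$, $G\ge1$ and $|g_1|,\dots,|g_k|\le G$. Then $T_k(g_1,\dots,g_k)$ can be computed within $\delta$ from $(2k+1)2^k$ non-adaptive, $\tau$-accurate responses, where $\tau=(\delta/(CGM))^{CM}$. All stimuli have norm at most $r$.*

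### D. Sampling the Domain

In this subsection $\mathcal Z$ is a zonotope with nonzero generators $v_j$, contained in the ball of radius $\frac12$.

The little Grothendieck theorem [11] states that, for $V:\ell_\infty^n\to\ell_2$ of norm $a$, there is a probability vector $p$ with $|Vy|^2\le\frac\pi2a^2\sum_jp_jy_j^2$. Apply it to the matrix of generators, and let $g$ equal $v_j/p_j$ with probability $p_j$. Then

$$\mathbb E\,gg^{\mathsf T}\preceq I,\qquad\|u\|_{\mathcal Z}:=\max_{x\in\mathcal Z}\langle u,x\rangle=\mathbb E|\langle u,g\rangle|. \tag{6}$$

For a box, one takes $p_j$ proportional to the squared side length.

An *$n$-sample* of $\mathcal Z$ is the zonotope $\mathcal Z'=\{\frac1n\sum_{i\le n}y_ig_i:|y_i|\le1\}$, where the $g_i$ are independent copies of $g$. Thus (2) bounds $\|u\|_{\mathcal Z'}-\|u\|_{\mathcal Z}$, and the vector $\xi$ there satisfies $\mathbb E\xi\xi^{\mathsf T}\preceq I/n$. In high dimension, a sample can reach far outside the unit ball. The next lemma shows that a tensor of bounded Frobenius norm hardly notices this.

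**Lemma 4.** *Let $T$ be a symmetric tensor of order $k$, and let $\mathcal Z_1,\dots,\mathcal Z_k$ be independent $n$-samples. There is a random variable $\Upsilon\ge0$ with $\mathbb E\Upsilon\le2k^2\|T\|_F/\sqrt n$ such that, for all $x\in\mathcal Z$ and $x_j\in\mathcal Z_j$,*

$$|T(x_1,\dots,x_k)-T(x^k)|\le\sum_j\|T(x_j-x,\cdot)\|_F+\Upsilon .$$

*Proof.* Let $S$ be a fixed tensor. Suppose that each argument ranges either over $\mathcal Z$ or over its own independent $n$-sample. Then

$$\mathbb E\sup|S(w_1,w_2,\dots)|\le\|S\|_F. \tag{7}$$

Indeed, each $w_i$ lies in the image of a unit ball under $\Gamma_i$, where $\Gamma_i$ is the identity or $n^{-1/2}[g_1\cdots g_n]$. The supremum is at most $\|S(\Gamma_1\cdot,\Gamma_2\cdot,\dots)\|_F$. The mean square of this is at most $\|S\|_F^2$, since the $\Gamma_i$ are independent and $\mathbb E\Gamma_i\Gamma_i^{\mathsf T}\preceq I$.

Now telescope:

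$$T(x_1,\dots,x_k)-T(x^k)=\sum_jT(x^{j-1},x_j-x,x_{j+1},\dots,x_k).$$

Fix $j$. For $j\le l\le k$, let $F_l$ be the supremum of $|T(x^{j-1},x_j-x,w_{j+1},\dots,w_k)|$ over $w_i\in\mathcal Z$ for $j<i\le l$ and $w_i\in\mathcal Z_i$ for $i>l$. Then $F_j$ bounds the $j$th term, and $F_k\le\|T(x_j-x,\cdot)\|_F$.

For $l>j$, let $U_{jl}$ be the set of vectors obtained by leaving slot $l$ open, as $x$, $x_j$ and the other $w_i$ range over their sets. It contains $0$ and is independent of $\mathcal Z_l$. For all $x$ and $x_j$,

$$F_{l-1}-F_l\le\Upsilon_{jl}:=\sup_{u\in U_{jl}}\big(\|u\|_{\mathcal Z_l}-\|u\|_{\mathcal Z}\big).$$

Apply (2) conditionally on $U_{jl}$. Then split $x_j-x$ into its two terms, and apply (7) to $T(\xi,\cdot)$ conditionally on $\xi$. This gives

$$\mathbb E\Upsilon_{jl}\le4\,\mathbb E\|T(\xi,\cdot)\|_F\le4\|T\|_F/\sqrt n .$$

Take $\Upsilon=\sum_{j<l}\Upsilon_{jl}$. ∎

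We can now define the sampled expansion. Draw a pool $g_1,\dots,g_m$ of $m=\lceil\delta^{-2}\rceil$ independent copies of $g$. For each $k\le M$, draw a list $\mathcal I_k$ of $N_k=\lceil4^{-k}m^2\rceil$ independent uniform $k$-tuples of distinct indices. For $y\in[-1,1]^m$, put

$$q_k(y)=\frac1{N_k}\sum_{(i_1,\dots,i_k)\in\mathcal I_k}T_k(g_{i_1},\dots,g_{i_k})\,y_{i_1}\cdots y_{i_k}, \tag{8}$$

and put $q_k=0$ for $k>M$.

**Proposition 2.** *The sequence $q(y)=(q_k(y))_k$ satisfies*

$$\mathbb E\sup_y\inf_{x\in\mathcal Z}\|q(y)-c(x)\|_\rho\le C\delta,\qquad\sup_{x\in\mathcal Z}\mathbb E\inf_y\|q(y)-c(x)\|_\rho\le C\delta .$$

*Proof.* Let $\bar q_k(y)$ be the average in (8) taken over *all* tuples of distinct indices. The difference $q_k-\bar q_k$ is multilinear, so its modulus is largest at one of the $2^m$ vertices. By (6), $\mathbb ET_k(g_1,\dots,g_k)^2\le\|T_k\|_F^2\le r^{-2k}$. Applying (3) conditionally on the pool, and then Jensen's inequality, gives

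$$\mathbb E\sup_y|q_k(y)-\bar q_k(y)|\le4r^{-k}\sqrt{m/N_k}\le4\cdot2^kr^{-k}\delta .$$

Since $\rho=r/8$, these errors sum to $O(\delta)$ in $\|\cdot\|_\rho$. It suffices to treat $\bar q$ in the orders $k\le M$.

*First bound.* Choose a matrix $A$ with $|Av|^2=\sum_{k\le M}r^{2k}\|T_k(v,\cdot)\|_F^2$. By Lemma 1, $\|A\|_F\le1$. Let $\mathcal Z'$ be the $m$-sample formed by the pool, and put

$$\Delta=\sup_{|u|\le1}\big(\|A^{\mathsf T}u\|_{\mathcal Z'}-\|A^{\mathsf T}u\|_{\mathcal Z}\big),\qquad\Sigma=\frac1m\sum_i|Ag_i|^2 .$$

Then $\mathbb E\Sigma\le1$, and (2) gives $\mathbb E\Delta\le2\,\mathbb E|A\xi|\le2/\sqrt m$.

Fix $y$ and put $\bar x=\frac1m\sum_iy_ig_i$. By convex separation there is $x\in\mathcal Z$ with $|A(\bar x-x)|\le\Delta$. This one point $x$ will serve for all orders.

For a given $k$, put $n=\lfloor m/k\rfloor\ge m/(2k)$. Choose $k$ disjoint blocks of $n$ indices uniformly at random, and write $\mathbb E_b$ for the average over this choice. Let $x_j$ be the mean of $y_ig_i$ over block $j$. Then

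$$\bar q_k(y)=\mathbb E_b\,T_k(x_1,\dots,x_k),\qquad\mathbb E_b|A(x_j-\bar x)|^2\le\Sigma/n,$$

the latter by the variance formula for sampling without replacement. For fixed blocks, the corresponding $n$-samples are independent. Since $\|T_k(v,\cdot)\|_F\le r^{-k}|Av|$, Lemma 4 yields

$$|\bar q_k(y)-T_k(x^k)|\le kr^{-k}\big(\Delta+\sqrt{\Sigma/n}\big)+\mathbb E_b\Upsilon .$$

The right side does not depend on $y$. Its mean is at most $5k^2r^{-k}/\sqrt n\le8k^{5/2}r^{-k}\delta$. Multiplying by $\rho^k$ and summing proves the first bound.

*Second bound.* Write $x=\sum_jy_j^*v_j$ with $|y_j^*|\le1$. Set $y_i=y_j^*$ when $g_i$ was drawn from generator $j$. The vectors $y_ig_i$ are then independent with mean $x$.

Now $\bar q_k(y)$ is an average, over choices of $n$ disjoint $k$-tuples, of means of $n$ independent terms. Each term has expectation $T_k(x^k)$ and second moment at most $r^{-2k}$. Hence $\mathbb E|\bar q_k(y)-T_k(x^k)|\le r^{-k}/\sqrt n$, and we sum as before. ∎

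## IV. Case Study: Range Bounding and Equivalence Testing

### A. Range Bounding Procedure

1. Draw the pool and the lists of Section III-D.
2. Query $f(0)$, and measure the tensor values in (8) by Lemma 3. Call the results $\hat f(0)$ and $\hat q(y)$.
3. Find the minimum and maximum of $\hat f(0)+\Phi(\hat q(y))$ over $y\in[-1,1]^m$.
4. Widen the resulting interval by $\varepsilon/2$ at each end.

Steps 3 and 4 involve neither $d$ nor the widths.

### B. Range Bounding Results

**Theorem 1.** *Fix an admissible $\varphi$, bounds $L,B$, and $\eta>0$. For every $d$, every domain in the unit ball of $\mathbb R^d$ and every $\varepsilon\in(0,\frac12]$, a randomized non-adaptive procedure finds an $\varepsilon$-enclosure from at most*

$$C\varepsilon^{-4-\eta}$$

*responses that are $\tau$-accurate, where $\tau=(\varepsilon/d)^{C\log(1/\varepsilon)}$. The same holds for $\sigma$-noisy responses with $\sigma\le\tau$.*

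*Proof.* Replace $\mathcal Z$ by a zonotope in the unit ball within Hausdorff distance $\varepsilon/(4\Lambda)$. This moves the extrema by at most $\varepsilon/4$. Then replace $f$, $\mathcal Z$, $B$ by $f(2\,\cdot)$, $\mathcal Z/2$, $2B$, so that Section III-D applies. The stimuli of Lemma 3 remain in the original unit ball.

Choose $\eta_0\in(0,1)$ with $4/(1-\eta_0)\le4+\eta$. Build $\Phi$ with $\eta_0$, and put $\delta=c\,\varepsilon^{1/(1-\eta_0)}$.

Since $\mathbb E|g|^2\le d$, with probability at least $0.9$ every pool vector has norm at most $G=\sqrt{10md}$. Lemma 3 then applies at the stated accuracy and gives $\|\hat q(y)-q(y)\|_\rho\le\delta$ for all $y$.

By Proposition 2 and Markov's inequality, the following hold together with probability at least $0.9$:

- Every $q(y)$ is within $C\delta$ of some $c(x)$ with $x\in\mathcal Z$.
- For a fixed maximizer and a fixed minimizer $x$ of $f$, the sequence $c(x)$ is within $C\delta$ of some $q(y)$.

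By (5), the extrema in Step 3 then differ from those of $f$ by at most $\tau+C\delta^{1-\eta_0}$. This is at most $\varepsilon/4$ for small $c$. The number of queries is

$$1+\sum_{k\le M}(2k+1)2^kN_k=O(m^2+M2^M)=O(\delta^{-4}).$$

Finally, with probability at least $0.9$, $N$ Gaussian errors are all at most $\sigma\sqrt{2\log(20N)}$ in size. Enlarging $C$ absorbs this factor. The total failure probability is at most $0.3$. ∎

**Equivalence testing.** Let $f_0$ be a reference network of the same depth as $f$. Placing the two side by side shows that $f-f_0$ is a network with norm bound $\sqrt2B$. Theorem 1 therefore finds $\max_{\mathcal Z}|f-f_0|$ within $\varepsilon$, at the same cost. This is output equivalence on the entire domain, as defined in [1].

**An explicit decoder.** Choose $M_0=O(\log(1/\varepsilon))$ by Lemma 2 and take $\delta=c\,\varepsilon\rho^{M_0}$. Then $\Phi(q)$ can be replaced by $\sum_{k\le M_0}\omega_k(M_0)q_k$, whose Lipschitz constant in $\|\cdot\|_\rho$ is at most $\rho^{-M_0}$. Step 3 becomes a search over $2^m$ vertices. The query count is still dimension-free and polynomial in $1/\varepsilon$, but its exponent now depends on $\varphi,L,B$.

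## V. Case Study: Extracting a Taylor Model

For a model of the whole network we use white-noise directions.

**Theorem 2.** *Under the assumptions of Theorem 1, and with the same form of accuracy requirement, a randomized non-adaptive procedure finds an $\varepsilon$-Taylor model of degree at most $C\log(1/\varepsilon)$ from at most $Cd\,\varepsilon^{-2-\eta}$ responses.*

*Proof.* For each $k\le M$, draw $N_k=d\lceil4^{-k}\delta^{-2}\rceil$ tuples $(g_{s1},\dots,g_{sk})$ of independent standard Gaussian vectors. With $\operatorname{sgn}0=1$, put

$$q_k(x)=\Big(\sqrt{\tfrac\pi2}\,|x|\Big)^k\frac1{N_k}\sum_{s\le N_k}T_k(g_{s1},\dots,g_{sk})\prod_{j\le k}\operatorname{sgn}\langle g_{sj},x\rangle .$$

For $x\ne0$ we have $\mathbb E[g\operatorname{sgn}\langle g,x\rangle]=\sqrt{2/\pi}\,x/|x|$. Hence $\mathbb Eq_k(x)=T_k(x^k)$.

Homogeneous halfspaces have VC dimension $d$. By the Sauer–Shelah lemma, the signs take at most $(ekN_k/d)^d$ patterns as $x$ varies. Thus (3) applies with $K=Cd\log(1/\delta)$ and gives

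$$\mathbb E\sup_{|x|\le1}\|q(x)-c(x)\|_\rho\le\delta+C\delta\sqrt{\log(1/\delta)}\sum_k8^{-k}(\pi/2)^{k/2}2^k\le C\delta\sqrt{\log(1/\delta)} .$$

With probability at least $0.9$, all the Gaussian vectors have norm at most a fixed polynomial in $d/\delta$. Lemma 3 then measures the tensor values using $\sum_k(2k+1)2^kN_k=O(d\delta^{-2})$ responses.

Take $\delta=c\,\varepsilon^{1+\eta/2}$, and build $\Phi$ with a parameter $\eta_0$ satisfying $(1+\eta/2)(1-\eta_0)>1$. By Markov's inequality and (5), with probability at least $0.8$ the function $\hat f(x)=\hat f(0)+\Phi(\hat q(x))$ is within $\varepsilon/4$ of $f$ on the ball.

By Lemma 2, some polynomial of degree at most $C\log(1/\varepsilon)$ is then within $\varepsilon/2$ of $\hat f$. Any such polynomial is an $\varepsilon$-Taylor model. Gaussian noise is handled as before. ∎

## VI. Lower Bound Results

The hard networks in this section have one hidden layer and $B=1$. Procedures may be adaptive and randomized.

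### A. Optimality of the Exponents

**Theorem 3.** *Let $\varphi=\tanh$ and $\eta\in(0,1)$, and let $\varepsilon$ be sufficiently small in terms of $\eta$. Suppose that $d\ge\varepsilon^{-2}$ and that responses are $\sigma$-noisy, with $0<\sigma\le1$ and $\log(d/\sigma)\le\varepsilon^{-\eta/30}$.*

*(a) On some box in the unit ball, an $\varepsilon$-enclosure requires at least $\varepsilon^{-4+\eta}$ queries.*

*(b) An $\varepsilon$-Taylor model requires at least $d\,\varepsilon^{-2+\eta}$ queries.*

The condition on $\sigma$ allows the precision of Theorems 1 and 2 whenever $\log d=\varepsilon^{-o(1)}$. The exponents $4$ and $2$ are therefore exact.

Put $\alpha=\eta/12$, $\lambda=\varepsilon^\alpha$, $J=\lfloor\varepsilon^{-\alpha/2}\rfloor$ and $n=\lfloor\varepsilon^{-2+5\alpha}\rfloor$. All $o(1)$ terms refer to $\varepsilon\to0$. The next lemma, proved in Appendix A, reduces the problem to quadratic functions.

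**Lemma 5.** *There is an absolute constant $\kappa>0$ with the following property for small $\varepsilon$. If $Q(x)=x^{\mathsf T}Ax+\langle a,x\rangle$ and $\|A\|_F+|a|\le2$, then some tanh network with $L=B=1$ is within $e^{-J}$ of $\kappa\lambda^2Q$ on the unit ball.*

Consider a procedure that uses $N\le d\varepsilon^{-4}$ queries. Replacing this network by $\kappa\lambda^2Q$ changes the law of the transcript by at most $Ne^{-2J}/(2\sigma^2)=o(1)$ in relative entropy. Given exact values of $Q$, we can add the noise ourselves. We thus obtain a procedure for such quadratics that succeeds with probability $2/3-o(1)$ and has error at most

$$\varepsilon'=2\varepsilon/(\kappa\lambda^2)=O(n^{-1/2-\alpha/4}). \tag{9}$$

For part (a), we hide a weak rank-one signal in a Gaussian matrix.

**Lemma 6.** *Let $D$ be odd and let $(u,v)\in\{\pm1\}^{2n}$ be $4D$-wise independent uniform signs. Let $Y_0$ be an independent $n\times n$ standard Gaussian matrix, and put $S=uv^{\mathsf T}/(10\sqrt n)$. Every adaptive test making $N\le nD$ linear measurements satisfies*

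$$\Pr(\text{accept }Y_0+S)\ge\Pr(\text{accept }Y_0)-0.01-2^{1-D}e^{D/5}.$$

*Proof.* Fix the internal randomness of the test, and orthonormalize the measurements as they are made. Let $\Pi$ be the projection onto their span. It is a function of the transcript. For fixed $S$, the likelihood ratio of the transcript relative to the input $Y_0$ is $e^X$, where

$$X=Z-V/2,\qquad Z=\langle\Pi Y_0,S\rangle,\qquad V=\|\Pi S\|_F^2 .$$

In the expectations below the test is run on $Y_0$, so its transcript is independent of $(u,v)$. Replacing $S$ by $tS$ shows that $\mathbb Ee^{tZ-t^2V/2}=1$ for all real $t$.

Let $p(X)=\sum_{j\le D}X^j/j!$. Since $D$ is odd,

$$0\le e^X-p(X)\le2^{-D}e^{2|X|}.$$

For a fixed transcript, $p(X)$ has degree at most $4D$ in $(u,v)$. Its mean is therefore unchanged if the signs are made fully independent. Marking that case with a star,

$$\Pr(\text{accept }Y_0+S)\ge\mathbb E^*[\mathbf 1_{\rm accept}\,p(X)]\ge{\Pr}^*(\text{accept }Y_0+S)-2^{-D}\mathbb E^*e^{2|X|}. \tag{10}$$

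For independent signs and $0\preceq K\preceq I/4$, comparison with a Gaussian vector gives

$$\mathbb Ee^{u^{\mathsf T}Ku}\le\det(I-2K)^{-1/2}\le e^{2\operatorname{tr}K}.$$

For fixed $\Pi$ we have $10V=u^{\mathsf T}K_vu$ with $0\preceq K_v\preceq I/10$. Moreover,

$$2\operatorname{tr}K_v=\frac1{5n}\sum_i\|\Pi(e_iv^{\mathsf T})\|_F^2=v^{\mathsf T}K'v,$$

where $0\preceq K'\preceq I/5$ and $\operatorname{tr}K'\le N/(5n)$. Applying the comparison twice gives $\mathbb E^*e^{10V}\le e^{2D/5}$. By Cauchy–Schwarz,

$$\mathbb E^*e^{2|X|}\le\sum_\pm\mathbb E^*\big[e^{\pm2Z-4V}e^{5V}\big]\le2e^{D/5}.$$

Finally, independent signs are hard to detect even from the whole matrix. With $(u',v')$ an independent copy, the $\chi^2$ divergence of $Y_0+S$ from $Y_0$ is

$$\mathbb E^*e^{\langle u,u'\rangle\langle v,v'\rangle/(100n)}-1\le(1-10^{-4})^{-1/2}-1 .$$

Their total variation distance is thus below $0.01$. Substituting both bounds into (10) proves the lemma. ∎

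*Proof of Theorem 3(a).* We generate the signs from a short seed. This makes the signal visible in the maximum of a quadratic function.

Take an odd $D\sim n/\log^2n$ and put $\ell=\lceil\log_2(2n)\rceil$. Evaluate a uniform polynomial of degree less than $4D$ over $\mathbb F_{2^\ell}$ at $2n$ distinct points, and keep one bit of each value. This gives $4D$-wise independent signs from $4D\ell=o(n)$ seed bits. By fast multipoint evaluation [12, Ch. 10], they are computed by a circuit of AND and NOT gates with bounded fan-out and $w=n^{1+o(1)}$ nodes.

Assign a bit to every node. Charge

- $3c+ab-2ac-2bc$ to a gate $c=a\wedge b$;
- $1-a-c+2ac$ to a gate $c=\neg a$.

Each charge is $0$ if the gate is satisfied and at least $1$ otherwise. Pass to sign variables $x\in\{\pm1\}^w$, and let $\operatorname{pen}(x)$ be the total charge. It is a multilinear quadratic with $O(w)$ nonconstant terms, each with a bounded coefficient. Let $u(x),v(x)$ be the $2n$ output coordinates, and put

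$$Q_Y(x)=u(x)^{\mathsf T}Yv(x)-\Theta\operatorname{pen}(x),\qquad\Theta=80\sqrt n\log w .$$

This function is multilinear, so its maximum on $[-1,1]^w$ is attained at a vertex.

Suppose first that $Y=Y_0$. A vertex is determined by its seed and its set of violated gates. Hence at most $2^{o(n)}w^t$ vertices violate exactly $t$ gates. At each vertex $u(x)^{\mathsf T}Y_0v(x)$ is $N(0,n^2)$, so

$$\Pr\big(u(x)^{\mathsf T}Y_0v(x)>n^{3/2}/40+\Theta t\big)\le e^{-n/3200}w^{-2t}.$$

A union bound gives $\max Q_Y\le n^{3/2}/40$ with probability $1-o(1)$.

Suppose next that $Y=Y_0+S$. The correct evaluation of the circuit on the hidden seed has value $n^{3/2}/10+N(0,n^2)$. Thus $\max Q_Y\ge n^{3/2}/20$ with probability $1-o(1)$.

It remains to normalize. For small $\varepsilon$ we have $w\le d$. Use the box with half-width $(2w)^{-1/2}$ in its first $w$ coordinates and $(2d)^{-1/2}$ in the others, and let $x$ be $\sqrt{2w}$ times the first $w$ coordinates.

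In both cases $\|Y\|_F\le2n$ with probability $1-o(1)$. On this event, the linear and quadratic coefficients in the new variables have norm $O(w(n+\Theta\sqrt w))=n^{2+o(1)}$. Drop the known constant term and divide by a fixed number of this size. Lemma 5 then applies, and the two maxima differ by $n^{-1/2-o(1)}$. By (9), this is much larger than $\varepsilon'$.

Each value of $Q_Y$ is a linear measurement of $Y$ plus a known number. Accept when the estimated maximum is below the midpoint of the gap. This test accepts $Y_0$ with probability at least $2/3-o(1)$, and $Y_0+S$ with probability at most $1/3+o(1)$. Lemma 6 forces

$$N>nD=\varepsilon^{-4+10\alpha+o(1)}\ge\varepsilon^{-4+\eta}.\qquad∎$$

*Proof of Theorem 3(b).* For small $\varepsilon$ we have $d\ge2n$. Let $A$ be an $n\times(d-n)$ matrix with independent $N(0,1/(n(d-n)))$ entries. Then $\|A\|_F\le2$ with probability $1-o(1)$. Put $Q(x',x'')=x'^{\mathsf T}Ax''$.

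The maximum of $|Q|$ on the ball is $\|A\|/2$. A uniform $\varepsilon'$-approximation of $Q$ therefore determines $A$ within $4\varepsilon'$ in spectral norm. By (9), it determines $A$ within $4\varepsilon'\sqrt n=o(1)$ in Frobenius norm.

After at most $n(d-n)/2$ adaptive linear measurements, the conditional law of $A$ is a translate of the original Gaussian projected onto a subspace of at least half the dimension. A Frobenius ball of radius $\frac12$ has the greatest probability when centered at the mean, and that probability is $o(1)$. Hence $N>n(d-n)/2\ge d\,\varepsilon^{-2+\eta}$. ∎

### B. Measurement Noise and ReLU

**Theorem 4.** *Let the domain be the box $[-d^{-1/2},d^{-1/2}]^d$.*

*(a) Let $\varphi=\tanh$, let $k$ be odd, and let $\varepsilon\le\frac13(8k^2)^{-k}$. An $\varepsilon$-enclosure from $\sigma$-noisy responses requires at least $\frac19\sigma^2(d/k)^k$ queries.*

*(b) For a single ReLU neuron and $\varepsilon<\frac12$, an $\varepsilon$-enclosure requires at least $\frac13e^{d/8}$ queries, even with exact responses.*

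*Proof.* Let $w$ be a uniformly random vertex of the box.

(a) Put $\mu=1/(2k(k+1))$ and

$$h(t)=2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\tanh(j\mu t).$$

Then $f_w(x)=h(\langle w,x\rangle)$ is a network with $B=1$. For $|t|\le1$, the mean value theorem for differences gives $h(t)=(\mu t/2)^k\tanh^{(k)}(s)$ for some $|s|\le k\mu$.

For $j\ge1$ we have $\tanh^{(j)}(s)=(-1)^jj!\sum_p(s-p)^{-j-1}$, summed over the poles. On the real line this is bounded by $m_j=j!\sum_p|p|^{-j-1}$, and $m_{k+1}\le(k+1)m_k$. Since $k$ is odd, $|\tanh^{(k)}(0)|=m_k$, which is a positive integer. It follows that

$$\tfrac12a|t|^k\le|h(t)|\le a|t|^k,\qquad a=m_k(\mu/2)^k\ge(8k^2)^{-k}.$$

Also $a\le2$, because $|h|\le1$.

An enclosure distinguishes each $f_w$ from the zero network. By Pinsker's inequality, the relative entropy of the zero transcript with respect to the $f_w$ transcript is at least $2/9$. For $|x|\le1$ we have $\mathbb E_w\langle w,x\rangle^{2k}\le(k/d)^k$. Averaged over $w$, that relative entropy is thus at most $2N(k/d)^k/\sigma^2$, which gives the bound.

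(b) The function $\operatorname{relu}(\langle w,x\rangle-\frac12)$ has maximum $\frac12$. By Hoeffding's inequality, it is nonzero at a given stimulus with probability at most $e^{-d/8}$. Distinguishing it from zero therefore requires $Ne^{-d/8}\ge\frac13$. ∎

In part (a), $k$ can be of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. A dimension-free query count then forces $\sigma=O(d^{-k/2})$. So for fixed small $\varepsilon$ and $d\to\infty$, the number of bits in Theorem 1 is optimal up to a factor $O(\log\log(1/\varepsilon))$.

## VII. Related Work

The problem is the one proposed in the conclusion of [1]. The lower bounds of [2], [3] are compatible with our upper bounds. They concern ReLU, or tanh at fixed precision on $[0,1]^d$ with growing architectures. The stability theorem of [4] is Lipschitz, but its constant depends on the architecture and on a compact set of regular parameters. Proposition 1 gives up an arbitrarily small power and is uniform over widths and degenerate parameters.

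Vardi, Shamir and Srebro [7] showed that spectral norms give width-independent sample complexity for shallow networks with sufficiently smooth activations, and for deep networks with power activations. Lemma 1 is in the spirit of their work and of the kernel embedding in [13]. Lemma 2 is classical summation by conformal mapping. We regard both as routine tools. The principle behind Proposition 1, that singularities of zero capacity hardly obstruct continuation, is familiar from Padé approximation [14]. What is added here is estimate (4), which makes it uniform in the width.

Estimating the optimum of a dense constraint satisfaction problem from a sample was studied in [15], [16]. The optimal sample of $O(\varepsilon^{-2})$ variables was recently obtained by Bender and Krauthgamer for Max-Cut [17], and by Bei and Wu for fixed arity [18]. These are the closest relatives of Proposition 2, and we do not claim that rate as new. Our application needs unbounded entries, an unbounded number of orders, and one point $x$ that serves all orders. Random sampling of zonoids is classical [19].

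Non-adaptive sketching lower bounds from spiked Gaussian matrices are due to Li and Woodruff [20], and [6] gives tight bounds for estimating the spectrum of a matrix. Lemma 6 combines the usual second-moment calculation with the sandwiching polynomials used for limited independence [21]. The hidden ridge in Theorem 4(a) is a familiar obstruction in bandit optimization [22].

## VIII. Conclusion

For tanh networks of fixed depth and bounded spectral norms, on zonotopes of bounded radius, black-box range bounding from high-precision responses has worst-case query complexity $\varepsilon^{-4\pm o(1)}$. The upper bound involves neither the width nor the input dimension. Extracting a Taylor model has complexity $d\,\varepsilon^{-2\pm o(1)}$ in the regime of Theorem 3. Both upper bounds hold for every admissible activation.

The enclosures are probabilistic, and we make no claim that the decoder is fast. Our proof of Proposition 1 gives a constant that is an iterated exponential in the depth. Finding the true dependence on depth and norm, and an efficient decoder with the optimal exponent, remain open.

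## Appendix A

*Proof of Lemma 3.* Let $|v|\le1$ and $a=\delta r^2/(384GM^2)$. Query $f(tv)$ at $t=0,a,\dots,2ka$, noting that $2ka\le r$. By Lemma 1, each response differs from the Taylor polynomial of degree $2k$ by at most $\tau+(2ka/r)^{2k}$.

For the nodes $0,\dots,n$, the absolute values of all coefficients of all Lagrange basis polynomials sum to at most

$$\sum_j\frac{(n+1)!}{j!\,(n-j)!}=(n+1)2^n\le4^n .$$

Interpolation with $n=2k$ thus recovers $T_k(v^k)$ within $(16/a)^k\big(\tau+(2ka/r)^{2k}\big)$. By polarization,

$$T_k(g_1,\dots,g_k)=\frac{(kG)^k}{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,T_k(v_s^k),\qquad v_s=\frac1{kG}\sum_js_jg_j .$$

Since $k^k/k!\le3^k$, the total error is at most

$$(48G/a)^k\tau+(192Gk^2a/r^2)^k .$$

The second term is at most $\delta/2$ by the choice of $a$. So is the first, for the stated $\tau$. ∎

*Proof of Lemma 5.* Write $Q$ as a quadratic form in $\tilde x=(x,1)/\sqrt2$. Its symmetric matrix has Frobenius norm at most $4$. Diagonalizing gives $Q=\sum_i\mu_i\ell_i^2$, where the $\ell_i$ are orthonormal linear forms in $\tilde x$. Thus $\sum_i\mu_i^2\le16$, and $\sum_i\ell_i^2\le1$ on the unit ball.

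Let $\beta_j$, $|j|\le J$, be the central difference weights, so that $\sum_j\beta_jp(j)=p''(0)$ for $\deg p\le2J$. Lagrange's formula gives, for $j\ne0$,

$$|\beta_j|=\frac{2\,(J!)^2}{j^2\,(J-j)!\,(J+j)!}\le\frac2{j^2}.$$

Since $\sum_j\beta_j=0$, we have $\sum_j|\beta_j|<14$. Define

$$f(x)=\frac1{56}\sum_i\mu_i\sum_{|j|\le J}\beta_j\tanh(-1+j\lambda\ell_i).$$

The output weights have norm at most $1$. The first layer has norm at most $2\lambda J^{3/2}\le2\varepsilon^{\alpha/4}\le1$.

Because $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, the $p$th Taylor coefficient of tanh at $-1$ is at most $2^p$ in size. Hence the inner sum equals $\tanh''(-1)\lambda^2\ell_i^2$, up to an error of at most $28(2J\lambda)^{2J+1}\ell_i^2$. With $\kappa=\tanh''(-1)/56>0$, we obtain

$$|f-\kappa\lambda^2Q|\le2(2J\lambda)^{2J+1}\le e^{-J}$$

for small $\varepsilon$. ∎
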